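\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\convdist}{\stackrel{\mathrm{d}}{\longrightarrow}}

\title{Short Proofs for the Stationary Behavior of\\
Reflecting Coupled Brownian Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

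\begin{document}
\maketitle

\begin{abstract}
Reflecting coupled Brownian motions (RCBM) are obtained by giving one Brownian
path a family of drifts $-\mu(a)$ and reflecting each resulting process at zero.
Jin, Pena and Puha (2025) proved that the RCBM converge in distribution to the
process $M_*(\cdot)$ of all-time maxima, and they found the finite dimensional
distributions and the covariance of $M_*(\cdot)$. We give short proofs of these
results under their hypotheses. Reversing time, with the initial condition kept
in place, produces a process that eventually equals $M_*(\cdot)$ on every
compact interval, and the convergence theorems follow. One application of Wald's
likelihood ratio identity at a first passage time gives the $n$-dimensional
distributions, with no induction and for arbitrary thresholds. Restarting at a
first passage time gives the covariance of any two finite maxima, with no joint
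density. We also compute the mean and variance of the stationary queue length in
the heavy tailed scaling limit for shortest remaining processing time queues,
correcting a sign error in the earlier variance calculation.

\medskip\noindent
\textbf{Keywords:} Coupled Brownian Motions, Stationary Distribution, Time
Reversal, First Passage Time, Shortest Remaining Processing Time Queue.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $\sigma\in(0,\infty)$, a standard Brownian motion $B$, and a \emph{drift
function}, that is, a continuous and strictly decreasing
$\mu:(0,\infty)\to(0,\infty)$ with $\mu(0+)=\infty$. Its limit $\mu(\infty)$ may
be zero. Put $X_t(0)=0$ and $X_t(a)=\sigma B_t-\mu(a)t$ for $a\in(0,\infty]$, and
define
\begin{equation}\label{def:M}
M_t(a)=\sup_{0\le s\le t}X_s(a),\qquad M_*(a)=\sup_{s\ge0}X_s(a),
\qquad a\in[0,\infty].
\end{equation}
We call $M_*(\cdot)$ the \emph{maximum process}. Reflecting the processes
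$w(a)+X_\cdot(a)$ at zero, where $w$ is an initial condition, gives the
\emph{reflecting coupled Brownian motions} (RCBM) $W_\cdot(a)$. Banerjee,
Budhiraja and Puha \cite{BBP} obtained RCBM as the heavy traffic limit of
shortest remaining processing time (SRPT) queues with heavy tailed processing
times. There $W_t(a)$ is the work held by jobs of size at most $a$, and the jobs
themselves are described by the measure $\cZ_t(dx)=x^{-1}\,dW_t(x)$. Statements
about this measure will require
\begin{equation}\label{ass:mu}
\int_0^\infty\frac{da}{a^2\mu(a)}<\infty.
\end{equation}

Jin, Pena and Puha \cite{JPP} determined the stationary behavior of RCBM. They
showed that $W_t(\cdot)$ converges in distribution to $M_*(\cdot)$, with
companion statements for $\cZ_t$ and for moments \cite[Theorems 3.1 and
3.2]{JPP}. They also identified the law of the limit through a formula for its
$n$-dimensional distributions \cite[Theorems 3.3 and 3.6]{JPP}, and computed its
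covariance \cite[Corollary 3.5]{JPP}. We reprove all of these results from
textbook facts about Brownian motion.

The convergence proof in \cite{JPP} has several stages: time reversal for the
empty initial state, Dini's theorem, a coupling with other initial states, and
uniform integrability. We reverse time once, for a general initial state. The
reversed process is eventually \emph{equal} to $M_*(\cdot)$ on each compact
interval, and it is always bounded by $w+M_*$. These two facts give all of the
convergence statements. The reversal is the classical device of Loynes
\cite{Loynes}. The argument also shows that, under \eqref{ass:mu}, the further
conditions on $\mu$ imposed in \cite[Theorem 3.2(ii)]{JPP} are unnecessary.

The $n$-dimensional formula is proved in \cite{JPP} by induction on $n$, using
the density of killed Brownian motion. The covariance is then found by
differentiating the two-dimensional formula and integrating the resulting
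density, which takes several pages. We obtain both from one classical fact: a
Brownian motion with drift $-\nu$ that is conditioned to reach a level $x\ge0$
has drift $+\nu$ until it gets there. This is an instance of Wald's likelihood
ratio identity (see \cite{Siegmund}, and also \cite{Williams}), and we include
its short proof. Applied to a single event, it gives the $n$-dimensional formula.
Applied to the passage time itself, it gives the covariance. The authors of
\cite{JPP} note a conditional interpretation of this kind as a consequence of
their formula \cite[Remark 3.4]{JPP}. Here it is the starting point.

The maxima in \eqref{def:M} also have a history in the theory of fluid queues and
in risk theory. Lieshout and Mandjes \cite[Theorem 3.1]{LM} found the joint law
of two of them. The closest argument to our proof of the distribution formula is
that of Avram, Palmowski and Pistorius \cite[Corollary 1]{APP}, who treat two
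lines and a spectrally negative L\'evy process. They apply the Markov property at
the time when the lines cross, insert the one-dimensional ruin probability, and
then change measure. We use the same change of measure. Stopping it at the
passage time replaces their three steps by one, in which the number of lines
plays no role. Kella \cite{Kella} studied the steady state of parallel and tandem
fluid queues by martingale methods, and D\k{e}bicki, Dieker and Rolski \cite{DDR}
found joint Laplace transforms for the maxima of ordered L\'evy processes. The
covariance could also be extracted from such transforms, but we do not use them.

Section \ref{sec:RCBM} defines the model and Section \ref{sec:main} states the
results. Section \ref{sec:SRPT} specializes them to the SRPT scaling limit. All
proofs are in Section \ref{sec:proofs}.

\subsection{Notation}

We write $\R_+=[0,\infty)$, and use $\wedge$ and $\vee$ for minimum and maximum.
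The space $\bC(\R_+)$ of continuous real functions carries the topology of
locally uniform convergence. The space $\bM$ of finite nonnegative Borel measures
on $\R_+$ carries the weak topology, and $\langle g,\zeta\rangle=\int g\,d\zeta$.
Convergence in distribution is denoted by $\convdist$, the $L^\gamma(\P)$ norm by
$\|\cdot\|_\gamma$, and $\E[H1_A]$ by $\E[H;A]$. Theorem numbers in \cite{JPP}
refer to the arXiv version of July 2025.

\section{Reflecting Coupled Brownian Motions}\label{sec:RCBM}

As in \cite{JPP}, an initial condition is a continuous nondecreasing process
$w:\R_+\to\R_+$, independent of $B$, such that
\[
w(0)=0,\qquad \E\int_0^1\frac{w(a)}{a^2}\,da<\infty,\qquad \E[w(\infty)]<\infty,
\]
where $w(\infty)=\lim_{a\to\infty}w(a)$. We write $\cI$ for the class of these
processes. For $t\ge0$ and $a\in[0,\infty]$, the Skorokhod reflection of
$w(a)+X_\cdot(a)$ is
\begin{align}
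W_t(a)&=w(a)+X_t(a)-\Big(0\wedge\inf_{0\le s\le t}\big(w(a)+X_s(a)\big)\Big)\notag\\
&=\big(w(a)+X_t(a)\big)\vee\sup_{0\le s\le t}\big(X_t(a)-X_{t-s}(a)\big).
\label{def:W}
\end{align}

Let $f:\R_+\to\R_+$ be continuous and nondecreasing with $f(0)=0$. Define the
nonnegative measure $\zeta_f(dx)=x^{-1}\,df(x)$ on $(0,\infty)$, and give it no
mass at $0$. Since $x^{-1}=\int_x^\infty y^{-2}\,dy$, Tonelli's theorem gives
\begin{equation}\label{eq:tonelli}
\zeta_f((b,c])=\int_b^\infty\frac{f(y\wedge c)-f(b)}{y^2}\,dy,\qquad 0\le b<c<\infty.
\end{equation}
Hence, for $a\in(0,\infty)$,
\begin{equation}\label{eq:zeta}
\begin{gathered}
\zeta_f([0,a])=\int_0^a\frac{f(y)}{y^2}\,dy+\frac{f(a)}{a},\qquad
\zeta_f(\R_+)=\int_0^\infty\frac{f(y)}{y^2}\,dy,\\
\zeta_f((a,\infty))\le\int_a^\infty\frac{f(y)}{y^2}\,dy.
\end{gathered}
\end{equation}
Lemma \ref{lem:reverse} shows that $W_t(\cdot)$ and $M_*(\cdot)$ are almost surely
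functions of this kind. We may therefore set
\[
\cZ_t=\zeta_{W_t},\qquad \cM_*=\zeta_{M_*},\qquad
Z_t=\cZ_t(\R_+),\qquad Z_*=\cM_*(\R_+).
\]
The first line of \eqref{eq:zeta} is the definition of these objects in
\cite{JPP}. It also shows that $\zeta_f$, when finite, is a measurable function
of $f$. Note that $\E[Z_0]<\infty$ for every $w\in\cI$.

\section{Main Results}\label{sec:main}

\subsection{Convergence to the Maximum Process}

\begin{thm}\label{thm:conv}
Let $w\in\cI$.
\begin{itemize}
\item[(i)] As $t\to\infty$, $W_t(\cdot)\convdist M_*(\cdot)$ in $\bC(\R_+)$.
\item[(ii)] Under \eqref{ass:mu}, the measure $\cM_*$ and, for each $t\ge0$, the
measure $\cZ_t$ are almost surely finite. As $t\to\infty$,
$(W_t(\cdot),\cZ_t)\convdist(M_*(\cdot),\cM_*)$ in $\bC(\R_+)\times\bM$.
\end{itemize}
If $\mu(\infty)>0$, the convergence in each part holds jointly with
$W_t(\infty)\convdist M_*(\infty)$ in $\R_+$.
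\end{thm}

\begin{thm}\label{thm:moments}
Let $w\in\cI$ and $\gamma\ge1$.
\begin{itemize}
\item[(i)] If $a\in(0,\infty]$, $\mu(a)>0$ and $\E[w(a)^\gamma]<\infty$, then
$\E[W_t(a)^\gamma]\to\E[M_*(a)^\gamma]<\infty$ as $t\to\infty$.
\item[(ii)] If \eqref{ass:mu} holds and $\E[Z_0^\gamma]<\infty$, which is automatic
for $\gamma=1$, then $\E[Z_t^\gamma]\to\E[Z_*^\gamma]<\infty$ as $t\to\infty$.
\end{itemize}
\end{thm}

These theorems are proved in Section \ref{sec:pfconv}. Remark \ref{rem:stat} there
shows that the law of $M_*(\cdot)$ is the unique stationary distribution.

\subsection{Distributional Properties of the Maximum Process}

The one-dimensional distributions are classical:
\begin{equation}\label{eq:exp}
\P(M_*(a)>x)=e^{-2\mu(a)x/\sigma^2},\qquad a\in(0,\infty],\ x\ge0.
\end{equation}
This is also the simplest case of Lemma \ref{lem:wald} below, whose proof uses no
other result of this paper.

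For the joint distributions, fix $n\ge1$, points $0<a_1<\dots<a_n\le\infty$ and
thresholds $x_1,\dots,x_n\in\R_+$. Put
\[
\nu_i=\mu(a_i),\qquad \ell_i(s)=x_i+\nu_is,\qquad
\ell=\ell_1\wedge\dots\wedge\ell_n,\qquad
\tau=\min\{s\ge0:\ell(s)=\ell_n(s)\}.
\]
The line $\ell_n$ has strictly the smallest slope. Therefore $\tau<\infty$, and
\begin{equation}\label{eq:lines}
\ell<\ell_n\ \text{ on }[0,\tau),\qquad \ell=\ell_n\ \text{ on }[\tau,\infty).
\end{equation}

\begin{thm}\label{thm:fdd}
For all such points and thresholds,
\begin{equation}\label{eq:fdd}
\begin{split}
\P\big(M_*(a_i)\le x_i,\ 1\le i\le n\big)
&=\P\big(\sigma B_s\le\ell(s)\text{ for all }s\le\tau\big)\\
&\quad-e^{-2\nu_nx_n/\sigma^2}\,
\P\big(\sigma B_s+2\nu_ns\le\ell(s)\text{ for all }s\le\tau\big).
\end{split}
\end{equation}
In particular, put $\tau_0=0$, $\tau_n=\infty$ and
$\tau_i=(x_{i+1}-x_i)/(\nu_i-\nu_{i+1})$ for $1\le i<n$, and suppose that
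$\tau_0<\tau_1<\dots<\tau_n$. Let $U_t=\sigma B_t-\int_0^t\nu(s)\,ds$, where
$\nu(s)=\nu_i$ for $\tau_{i-1}<s\le\tau_i$, and let $V_t=U_t+2\nu_nt$. Then
\begin{equation}\label{eq:fddUV}
\P\big(M_*(a_i)\le x_i,\ 1\le i\le n\big)
=\P\Big(\sup_{s\le\tau_{n-1}}U_s\le x_1\Big)
-e^{-2\nu_nx_n/\sigma^2}\,\P\Big(\sup_{s\le\tau_{n-1}}V_s\le x_1\Big).
\end{equation}
\end{thm}

Formula \eqref{eq:fddUV} is \cite[Theorem 3.6]{JPP}, and its case $n=2$ is
\cite[Theorem 3.3]{JPP}. Formula \eqref{eq:fdd} holds for all thresholds, so
redundant constraints need no separate treatment.

\begin{thm}\label{thm:cov}
If $0<a_1<a_2\le\infty$ and $\mu(a_2)>0$, then
\[
\Cov\big(M_*(a_1),M_*(a_2)\big)
=\frac{\sigma^4}{4\mu(a_1)^2}\Big(2-\frac{\mu(a_2)}{\mu(a_1)}\Big).
\]
\end{thm}

Theorems \ref{thm:fdd} and \ref{thm:cov} are proved in Sections \ref{sec:pffdd}
and \ref{sec:pfcov}.

\section{Application to SRPT Queues}\label{sec:SRPT}

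The scaling limit of \cite{BBP}, in the stable case, is the RCBM with drift
function
\begin{equation}\label{eq:srpt}
\mu(a)=\kappa+\lambda a^{-p},\qquad \kappa,\lambda>0,\quad p>1.
\end{equation}
Here $\lambda$ is the limiting arrival rate, $\kappa$ is the scaled spare capacity,
and the tail of the processing time distribution varies regularly with index
$-p-1$. The variable $Z_t$ is the limiting queue length. This drift function
satisfies \eqref{ass:mu} and $\mu(\infty)>0$, so Theorems \ref{thm:conv} and
\ref{thm:moments} apply.

\begin{cor}\label{cor:srpt}
Assume \eqref{eq:srpt} and let $w\in\cI$. As $t\to\infty$, $Z_t\convdist Z_*$, and
$\E[Z_t^\gamma]\to\E[Z_*^\gamma]$ for every $\gamma\ge1$ with
$\E[Z_0^\gamma]<\infty$. Moreover,
\begin{align}
\E[Z_*]&=\frac{\sigma^2}{2\kappa}\Big(\frac\kappa\lambda\Big)^{1/p}
\frac{\pi/p}{\sin(\pi/p)},\label{eq:mean}\\
\Var[Z_*]&=\frac{\sigma^4}{4\kappa^2}\Big(\frac\kappa\lambda\Big)^{2/p}\,
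\frac{p+2}{p+1}\,\Gamma\Big(1+\frac2p\Big)\Gamma\Big(2-\frac2p\Big).\label{eq:var}
\end{align}
\end{cor}

\begin{rem}
The restriction $\gamma<1/(2-p)$ for $p<2$ in \cite[Corollary 4.6]{JPP} is thus not
needed. The mean \eqref{eq:mean} agrees with \cite[Corollary 4.3]{JPP}, but the
variance does not. By the reflection formula for $\Gamma$, \eqref{eq:var} is the
expression given there with $p^2+2p$ in place of $p^2+2p+2$. For $p=2$ it equals
$\sigma^4/(3\kappa\lambda)$ rather than $5\sigma^4/(12\kappa\lambda)$. The
difference comes from one sign: the constant $c=2-1/(p+1)$ in Section
\ref{sec:pfsrpt} below appears as $2+1/(p+1)$ in \cite[Section 5.4]{JPP}.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorems \ref{thm:conv} and \ref{thm:moments}}\label{sec:pfconv}

Define
\[
Y_t(a)=\big(w(a)+X_t(a)\big)\vee M_t(a),\qquad t\ge0,\ a\in[0,\infty].
\]
Clearly
\begin{equation}\label{eq:dom}
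0\le Y_t\le w+M_t\le w+M_*.
\end{equation}

\begin{lem}\label{lem:reverse}
\begin{itemize}
\item[(a)] For each $t\ge0$, $W_t$ and $Y_t$ are continuous nondecreasing functions
on $[0,\infty]$ that vanish at $0$, and they have the same law.
\item[(b)] If $L\in(0,\infty]$ and $\mu(L)>0$, then almost surely $Y_t=M_*$ on
$[0,L]$ for all large $t$. In particular, $M_*$ is almost surely finite,
continuous and nondecreasing on $\R_+$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The function $Y_t$ is nondecreasing and continuous on $(0,\infty]$ because $w$
and $-\mu$ are. For $\varepsilon>0$ we have
$M_t(a)\le\sup_{s\le\varepsilon}\sigma B_s$ as soon as
$\mu(a)\varepsilon\ge\sup_{s\le t}\sigma B_s$. So $M_t(0+)=0$, and \eqref{eq:dom}
gives $Y_t(0+)=0=Y_t(0)$. By \eqref{def:W}, $W_t$ is the function $Y_t$ computed
from the path $(B_t-B_{t-s})_{0\le s\le t}$ in place of $B$. That path is again a
standard Brownian motion independent of $w$.

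(b) Since $X_t(L)\to-\infty$, there is a finite random time $S$ such that
$w(L)+X_t(L)<0$ for all $t\ge S$. By monotonicity in $a$,
\[
X_t(a)\le w(a)+X_t(a)<0=X_0(a)\qquad\text{for all }t\ge S\text{ and }a\in(0,L].
\]
For these $t$ and $a$, it follows that $Y_t(a)=M_t(a)=M_*(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By Lemma \ref{lem:reverse}(a), we may replace $W_t$ by $Y_t$ throughout. We show
that each limit then holds almost surely, which also gives the joint statements.
Lemma \ref{lem:reverse}(b) with $L=1,2,\dots$ proves (i). With $L=\infty$ it gives
$Y_t(\infty)\to M_*(\infty)$ when $\mu(\infty)>0$.

Assume \eqref{ass:mu}. By \eqref{eq:exp},
$\E[Z_*]=\frac{\sigma^2}{2}\int_0^\infty a^{-2}\mu(a)^{-1}\,da<\infty$. Then
\eqref{eq:zeta} and \eqref{eq:dom} give, almost surely,
\begin{equation}\label{eq:domZ}
\zeta_{Y_t}(\R_+)\le\int_0^\infty\frac{w(y)+M_*(y)}{y^2}\,dy=Z_0+Z_*<\infty.
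\end{equation}
For finite $L$ and all large $t$, the measures $\zeta_{Y_t}$ and $\cM_*$ agree on
$[0,L]$. So the tail bound in \eqref{eq:zeta} shows that, for every Borel $g$ with
$|g|\le1$,
\[
\limsup_{t\to\infty}\big|\langle g,\zeta_{Y_t}\rangle-\langle g,\cM_*\rangle\big|
\le2\int_L^\infty\frac{w(y)+M_*(y)}{y^2}\,dy.
\]
The right side tends to $0$ as $L\to\infty$. Thus $\zeta_{Y_t}\to\cM_*$ in $\bM$
almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Apply dominated convergence to the almost sure limits $Y_t(a)\to M_*(a)$ and
$\zeta_{Y_t}(\R_+)\to Z_*$, using the bounds \eqref{eq:dom} and \eqref{eq:domZ}.
It remains to check that $M_*(a)$ and $Z_*$ are in $L^\gamma$. By \eqref{eq:exp},
$\|M_*(a)\|_\gamma=C/\mu(a)$ with $C=\Gamma(\gamma+1)^{1/\gamma}\sigma^2/2$.
Minkowski's integral inequality and \eqref{ass:mu} then give
\[
\|Z_*\|_\gamma\le\int_0^\infty\frac{\|M_*(a)\|_\gamma}{a^2}\,da
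=C\int_0^\infty\frac{da}{a^2\mu(a)}<\infty.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:stat}
For $a\in\R_+$, Lemma \ref{lem:reverse} uses neither the integrability of $w$ nor
the finiteness of $w(\infty)$. Let $w$ be the maximum process of an independent
Brownian motion $B'$. Then $Y_t$ is the maximum process of the Brownian motion that
follows $B$ until time $t$ and the increments of $B'$ afterwards. So the law of
$M_*(\cdot)$ is stationary. By Lemma \ref{lem:reverse}(b), it is the only
stationary law on the continuous nondecreasing functions on $\R_+$ that vanish
at $0$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:fdd}}\label{sec:pffdd}

From now on only the law of $B$ matters. We take $B$ to be the coordinate process
on the space of continuous paths from $0$, with natural filtration $(\cF_t)$.

\begin{lem}[Wald's likelihood ratio identity]\label{lem:wald}
Fix $a\in(0,\infty]$ and $x\ge0$. Put $\nu=\mu(a)$, $\theta=2\nu/\sigma^2$ and
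$T=\inf\{t\ge0:X_t(a)=x\}$. Let $\Q$ be the law under which $\sigma B$ has drift
$2\nu$, so that $X_\cdot(a)$ has drift $+\nu$. Then $\{M_*(a)>x\}=\{T<\infty\}$
up to a $\P$-null set, and for every $\cF_T$-measurable $H\ge0$,
\begin{equation}\label{eq:wald}
\E[H;\,M_*(a)>x]=e^{-\theta x}\,\E_\Q[H].
\end{equation}
\end{lem}

\begin{proof}
The Cameron--Martin formula \cite[Section 3.5]{KS} says that the law of
$(B_s+bs)_{s\ge0}$ has density $\exp(bB_t-b^2t/2)$ with respect to $\P$ on $\cF_t$.
For $b=2\nu/\sigma$, this law is $\Q$ and the density is the $\P$-martingale
$e^{\theta X_t(a)}$. Optional stopping at $T\wedge t$ gives
\[
\E_\Q[H;\,T\le t]=\E\big[He^{\theta X_T(a)};\,T\le t\big]=e^{\theta x}\,\E[H;\,T\le t].
\]
Since $\nu\ge0$, we have $\Q(T<\infty)=1$. Letting $t\to\infty$ yields
$\E[H;T<\infty]=e^{-\theta x}\E_\Q[H]$. With $H=1$, this says that each level
$y\ge0$ is hit with probability $e^{-\theta y}$. Letting $y\downarrow x$ gives
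$\P(M_*(a)>x)=e^{-\theta x}=\P(T<\infty)$. As $\{M_*(a)>x\}\subseteq\{T<\infty\}$,
the two events agree almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fdd}]
Use Lemma \ref{lem:wald} with $a=a_n$ and $x=x_n$, and let
$A=\{\sigma B_s\le\ell(s)\text{ for all }s\le\tau\}$. By \eqref{eq:lines},
\[
\{M_*(a_i)\le x_i,\ 1\le i\le n\}=\{\sigma B_s\le\ell(s)\text{ for all }s\ge0\}
=A\setminus\{M_*(a_n)>x_n\}.
\]
On $A$, the path $\sigma B$ does not meet $\ell_n$ before time $\tau$, so
$T\ge\tau$. Since $A\in\cF_\tau$, it follows that $A\in\cF_T$. Taking $H=1_A$ in
\eqref{eq:wald} shows that the displayed event has probability
\[
\P(A)-e^{-2\nu_nx_n/\sigma^2}\,\Q(A).
\]
This is \eqref{eq:fdd}, because $\sigma B$ has drift $2\nu_n$ under $\Q$.

To put it in the form \eqref{eq:fddUV}, note that
$\ell_{i+1}(s)-\ell_i(s)=(\nu_i-\nu_{i+1})(\tau_i-s)$. When the $\tau_i$ increase,
this shows that $\ell=\ell_i$ between $\tau_{i-1}$ and $\tau_i$. Hence
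$\tau=\tau_{n-1}$ and $\sigma B_s-\ell(s)=U_s-x_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cov}}\label{sec:pfcov}

Use Lemma \ref{lem:wald} with $a=a_1$ and $x\ge0$, so that $\nu=\mu(a_1)$. Put
$\delta=\mu(a_1)-\mu(a_2)>0$. On $\{T<\infty\}$, the process
$X_s(a_2)=X_s(a_1)+\delta s$ attains its maximum over $[0,T]$ at time $T$, because
both summands do. Hence
\[
M_*(a_2)=x+\delta T+\sup_{s\ge0}\big(X_{T+s}(a_2)-X_T(a_2)\big).
\]
By the strong Markov property, given $T<\infty$ the last supremum has the
unconditional law of $M_*(a_2)$. Under $\Q$, $T$ is the passage time to $x$ of a
Brownian motion with drift $\nu>0$, which has mean $x/\nu$. So \eqref{eq:wald} with
$H=x+\delta T$ gives
\[
\E\big[M_*(a_2)-\E[M_*(a_2)];\ M_*(a_1)>x\big]
=e^{-\theta x}\,\E_\Q[x+\delta T]=\Big(1+\frac\delta\nu\Big)xe^{-\theta x}.
\]
Integrate over $x\in(0,\infty)$. Both maxima are square integrable by
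\eqref{eq:exp}, so Fubini's theorem turns the left side into
$\Cov(M_*(a_1),M_*(a_2))$. The right side becomes $(1+\delta/\nu)/\theta^2$, which
is the stated value.\qed

\subsection{Proof of Corollary \ref{cor:srpt}}\label{sec:pfsrpt}

The convergence statements are special cases of Theorems \ref{thm:conv} and
\ref{thm:moments}. The substitution $u=1/a$ gives $Z_*=\int_0^\infty M_*(1/u)\,du$.
Write $m(u)=\mu(1/u)=\kappa+\lambda u^p$. We use the beta integral
\[
\int_0^\infty\frac{u^{\alpha-1}}{m(u)^k}\,du
=\frac{(\kappa/\lambda)^{\alpha/p}}{p\,\kappa^k}\,
\frac{\Gamma(\alpha/p)\,\Gamma(k-\alpha/p)}{\Gamma(k)},\qquad 0<\alpha<kp.
\]
By \eqref{eq:exp}, $\E[Z_*]=\frac{\sigma^2}{2}\int_0^\infty m(u)^{-1}du$, and the
case $\alpha=k=1$ gives \eqref{eq:mean}. By Theorem \ref{thm:cov}, with
$c=2-1/(p+1)$,
\begin{align*}
\Var[Z_*]
&=\frac{\sigma^4}{2}\int_0^\infty\!\!\int_0^u\frac{2m(u)-m(v)}{m(u)^3}\,dv\,du
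=\frac{\sigma^4}{2}\int_0^\infty\frac{\kappa u+c\lambda u^{p+1}}{m(u)^3}\,du\\
&=\frac{\sigma^4}{4p\kappa^2}\Big(\frac\kappa\lambda\Big)^{2/p}
\Big[\Gamma\Big(\frac2p\Big)\Gamma\Big(3-\frac2p\Big)
+c\,\Gamma\Big(1+\frac2p\Big)\Gamma\Big(2-\frac2p\Big)\Big].
\end{align*}
The bracket equals $(p-1+c)\,\Gamma(1+2/p)\,\Gamma(2-2/p)$, and
$p-1+c=p(p+2)/(p+1)$. This proves \eqref{eq:var}.\qed

\end{document}
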